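\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vx}{\bm{x}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{A short proof of the Coulomb gas approximation for a spin glass model of generative adversarial networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Baskerville, Keating, Mezzadri and Najnudel that determines the asymptotic complexity of their two interacting spin glasses. It rests on an inequality for the expected determinant of an arbitrary symmetric Gaussian matrix, which follows in a few lines from Jensen's inequality. The proof needs no estimate on small eigenvalues, no concentration theorem and no rate of convergence for the spectral measure.
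\end{abstract}

\section{Introduction}
Since \cite{choromanska}, spherical spin glasses have served as tractable stand-ins for the loss surfaces of large neural networks. The Kac-Rice formula turns the mean number of their critical points into an integral of expected absolute determinants. For a single spin glass the matrix involved is a shifted member of the Gaussian Orthogonal Ensemble (GOE), so its joint eigenvalue density is available \cite{fyodorov,auffinger}. To model generative adversarial networks, \cite{bkmn} coupled two spin glasses, and the resulting Hessian is no longer orthogonally invariant. Their main theorem \cite[Theorem 5.3]{bkmn} justifies the \emph{Coulomb gas approximation} for this ensemble: inside the Kac-Rice integral, the expected determinant may be replaced by the exponential of $N$ times the logarithmic potential of the limiting spectral measure.

The main obstacle is the singularity of the logarithm, which weak convergence of spectral measures does not control. \cite{bkmn} address it with sub-leading terms of a supersymmetric saddle point expansion, and combine this with truncations and the concentration inequality of \cite{gz}. A general theory, which covers this ensemble, was then developed by \cite[Corollary 1.9.A and Section 4]{bbm}. Its inputs are concentration, a bound on the smallest eigenvalues, and a polynomial rate of convergence that comes from a local law. For a GOE plus a deterministic matrix, \cite{bcg} follow a similar plan with direct resolvent estimates. The shortest route we know of is that of \cite[Theorems B.7 and B.8]{cls}, who combine log-Sobolev concentration with the Wegner estimate of \cite{apsss}. Each of these arguments controls the eigenvalues near a prescribed point.

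Our proof avoids this step. We show that every $N\times N$ real symmetric Gaussian matrix $H$ with covariance bounded by $\sigma^2$ satisfies
\begin{equation}\label{eq:sandwich}
\E\log|\det H|\ \le\ \log\E|\det H|\ \le\ \E\log|\det(H-i\eta)|\qquad\text{whenever }\eta>\pi\sigma/2 .
\end{equation}
For the Hessian, $\sigma$ is of order $N^{-1/2}$, so any fixed $\eta>0$ is eventually allowed. The right hand side is then governed by weak convergence alone. If $H$ is replaced by $H-x$, the difference between the two outer terms has integral exactly $\pi\eta N$ over $x\in\R$, wherever the eigenvalues lie. The Kac-Rice formula already contains an integral over $x$, so nothing more is needed. We obtain the theorem for any Borel domain of positive area, and without the additive error in the original statement. The only results quoted in its proof are the classical theorems of Wigner and Pastur. They supply the limiting measure, whose existence is a hypothesis in the original theorem.

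Several of the ideas have antecedents. Proving a lower bound only after averaging over the shift is a device we take from \cite{bmmn}, where it is used for a rank-one perturbation of the GOE together with large deviation principles. Our proof of (\ref{eq:sandwich}) is the Gaussian rotation argument of Maurey and Pisier \cite{pisier} with one change: the regularisation decreases along the rotation, at a rate that cancels the variance term. This is in the spirit of the Hamilton-Jacobi method of \cite{bgl}. We have not found the upper bound in (\ref{eq:sandwich}) in the literature.

Section \ref{sec:model} recalls the model and the integral to be estimated, and Section \ref{sec:lsd} collects what we need about the limiting spectral measure. In Section \ref{sec:complexity} we prove (\ref{eq:sandwich}) and the theorem. We also give there a short proof of the pointwise asymptotics of \cite[Lemma 5.1]{bkmn}, although the theorem no longer depends on them. Section \ref{sec:conclusions} contains closing remarks.

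\section{The model and its Kac-Rice integral}\label{sec:model}
We write $M\sim GOE^N$ if $M$ is an $N\times N$ real symmetric matrix whose entries on and above the diagonal are independent centred Gaussians with $\E M_{jk}^2=(1+\delta_{jk})/(2N)$. Equivalently, $M$ is a centred symmetric Gaussian matrix with
\begin{equation}\label{eq:goe}
\E(\Tr SM)^2=N^{-1}\Tr S^2\qquad\text{for all real symmetric }S.
\end{equation}
Fix $b,b_1,s,s_1>0$ and $\kappa\in(0,1)$, and put $\kappa'=1-\kappa$. Let $n=n(N)\in\{1,\dots,N\}$ satisfy $n/N\to\kappa$. For independent sequences $M\sim GOE^N$ and $M_1\sim GOE^n$, define
\begin{equation}\label{eq:H}
H_N(x_1)=bM+b_1\begin{pmatrix}M_1&0\\0&0\end{pmatrix}-x_1\begin{pmatrix}I_n&0\\0&0\end{pmatrix}.
\end{equation}
Write $\vx=(x,x_1)$. For a Borel set $B\subset\R^2$, the object of study is
\begin{equation}\label{eq:Z}
Z_N(B)=\iint_B e^{-NQ(\vx)}\,\E|\det(H_N(x_1)-x)|\,d\vx,
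\qquad Q(\vx)=\frac{x^2}{2s^2}+\frac{x_1^2}{2s_1^2}.
\end{equation}

In \cite{bkmn} the discriminator and generator losses are Gaussian functions on a product of two spheres. The complexity $C_N$ counts the points at which each loss is stationary in its own variables and lies below a given level. Section 3 of that paper expresses $\E C_N$ as $K_N'Z_{N-2}(B)$, where $K_N'$ is an explicit constant and $B$ is the intersection of two closed half-planes with non-parallel boundaries. This reduction only motivates (\ref{eq:Z}). The theorem is a statement about $Z_N(B)$, and we prove it for all values of the parameters.

\section{Limiting spectral measure and its potential}\label{sec:lsd}
Wigner's theorem says that the empirical spectral measure of $GOE^n$ converges weakly almost surely to the semicircle law on $[-\sqrt2,\sqrt2]$. We also use its deformed version.

\begin{theorem}[\cite{pastur}; see {\cite[Section 2.2]{ps}}]\label{thm:pastur}
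Let $A_N$ be deterministic real symmetric $N\times N$ matrices whose empirical spectral measures converge weakly to a probability measure $\nu$, and let $M\sim GOE^N$. Then the empirical spectral measure of $A_N+bM$ converges weakly almost surely to a probability measure $\mu$ depending only on $\nu$ and $b$. For $\Im\zeta>0$, the Stieltjes transform $G(\zeta)=\int(\zeta-z)^{-1}d\mu(z)$ satisfies
\begin{equation}\label{eq:pastur}
G(\zeta)=\int\frac{d\nu(y)}{\omega-y},\qquad \omega=\zeta-\frac{b^2}{2}G(\zeta).
\end{equation}
\end{theorem}

Condition on the matrices $M_1$ and let $A_N$ consist of the last two terms of (\ref{eq:H}). By Wigner's theorem the hypothesis holds with $\nu=\kappa\nu_1+\kappa'\delta_0$, where $\nu_1$ is the semicircle law with centre $-x_1$ and radius $\sqrt2b_1$. Hence the empirical spectral measure $\mu_N$ of $H_N(x_1)$ converges weakly almost surely to a deterministic limit $\mu_{eq}=\mu_{eq}(\cdot\,;x_1)$, and so does its mean $\E\mu_N$. From now on $G$ is the Stieltjes transform of $\mu_{eq}$. Since $\Im G<0$, we have $\Im\omega\ge b^2|\Im G|/2$, so (\ref{eq:pastur}) and Cauchy-Schwarz give the familiar bound (cf.\ \cite{biane})
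\begin{equation}\label{eq:Gbound}
|G|^2\le\int\frac{d\nu(y)}{|\omega-y|^2}=\frac{|\Im G|}{\Im\omega}\le\frac{2}{b^2}.
\end{equation}

For $\eta\ge0$ define
\begin{align*}
\Phi_{N,\eta}(\vx)&=Q(\vx)-\frac1N\,\E\log|\det(H_N(x_1)-x-i\eta)|,\\
\Phi_{\eta}(\vx)&=Q(\vx)-\int\log|z-x-i\eta|\,d\mu_{eq}(z;x_1).
\end{align*}
The exponent in the Coulomb gas approximation is $\Phi=\Phi_0$.

\begin{lemma}\label{lem:potential}
Fix $\eta>0$.
\begin{enumerate}
\item[(a)] The functions $\Phi_{N,\eta}$ are continuous and converge to $\Phi_\eta$ uniformly on bounded sets. Moreover $\Phi_{N,\eta}\ge Q/2-c_\eta$ on $\R^2$, with $c_\eta$ independent of $N$.
\item[(b)] We have $0\le\Phi-\Phi_\eta\le\sqrt2\,\eta/b$ on $\R^2$.
\end{enumerate}
Consequently $\Phi$ is continuous and $\Phi\ge Q/2-c_\eta$.
\end{lemma}

\begin{proof}
(a) For fixed $\vx$, the second moment $N^{-1}\E\Tr H_N(x_1)^2$ of $\E\mu_N$ is bounded in $N$. The continuous function $z\mapsto\log|z-x-i\eta|$ is therefore uniformly integrable under these measures, and $\Phi_{N,\eta}\to\Phi_\eta$ pointwise. Each partial derivative in $\vx$ of $N^{-1}\log|\det(H_N(x_1)-x-i\eta)|$ has the form
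\[
-N^{-1}\Re\Tr\big[P\,(H_N(x_1)-x-i\eta)^{-1}\big]
\]
with $P$ an orthogonal projection, so its modulus is at most $1/\eta$. The functions $Q-\Phi_{N,\eta}$ thus share a Lipschitz constant, and the convergence is uniform on bounded sets. They are also bounded at the origin, so they grow at most linearly, uniformly in $N$. This gives the lower bound.

(b) By (\ref{eq:Gbound}), $\partial_\eta\Phi_\eta(\vx)=\Im G(x+i\eta)\in[-\sqrt2/b,0]$. By monotone convergence, $\Phi_\eta\uparrow\Phi$ as $\eta\downarrow0$.
\end{proof}

\section{The asymptotic complexity}\label{sec:complexity}
The lower bound in (\ref{eq:sandwich}) is Jensen's inequality. We now prove the upper bound.

\begin{lemma}\label{lem:det}
Let $H=A+W$ be a real symmetric matrix, where $A$ is deterministic and $W$ is a centred symmetric Gaussian matrix with $\E(\Tr SW)^2\le\sigma^2\Tr S^2$ for all real symmetric $S$. If $\eta>\pi\sigma/2$, then
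\[
\E|\det H|\le\exp\big\{\E\log|\det(H-i\eta)|\big\}.
\]
\end{lemma}

\begin{proof}
Let $W'$ be an independent copy of $W$ and put $a=\pi^2\sigma^2/4<\eta^2$. For $t\in[0,1]$ define
\[
X_t=A+W\sin\frac{\pi t}{2}+W'\cos\frac{\pi t}{2},\qquad
R_t=(X_t^2+\eta^2-at)^{-1},\qquad
f(t)=-\frac12\log\det R_t .
\]
The matrix $R_t$ is positive definite and commutes with $X_t$, so $R_tX_t$ is symmetric and
\[
f'(t)=\Tr(R_tX_t\dot X_t)-\frac a2\Tr R_t .
\]
The law of $(W,W')$ is invariant under rotations of the pair. Hence, for each $t$, the derivative $\dot X_t$ is independent of $X_t$ and distributed as $\frac\pi2W$. Given $X_t$, the first term of $f'(t)$ is therefore a centred Gaussian, with variance at most
\[
a\Tr(R_t^2X_t^2)\le a\Tr R_t ,
\]
because the eigenvalues of $R_tX_t^2$ lie in $[0,1]$. It follows that $\E[e^{f'(t)}\mid X_t]\le1$. By Jensen's inequality in $t$,
\[
\E e^{f(1)-f(0)}\le\int_0^1\E e^{f'(t)}\,dt\le1 .
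\]
Since $f(0)$ and $f(1)$ are independent, we get $\E e^{f(1)}\le1/\E e^{-f(0)}\le e^{\E f(0)}$, again by Jensen's inequality. Finally, $e^{f(1)}\ge|\det H|$, and $f(0)$ has the law of $\log|\det(H-i\eta)|$.
\end{proof}

By (\ref{eq:goe}), the lemma applies to $H_N(x_1)-x$ with $\sigma^2=b^2/N+b_1^2/n$, which tends to zero and does not depend on $\vx$. So for each $\eta>0$ and all large $N$,
\begin{equation}\label{eq:two}
e^{-N\Phi_{N,0}(\vx)}\le e^{-NQ(\vx)}\,\E|\det(H_N(x_1)-x)|\le e^{-N\Phi_{N,\eta}(\vx)}\qquad\text{for all }\vx\in\R^2 .
\end{equation}
To compare the two sides, note that for every real $\lambda$
\[
\int_\R\log\frac{|\lambda-x-i\eta|}{|\lambda-x|}\,dx=\int_0^\eta\!\int_\R\frac{y}{(\lambda-x)^2+y^2}\,dx\,dy=\pi\eta .
\]
The integrand is non-negative, so we may average over the eigenvalues of $H_N(x_1)$ and take expectations. For all $N$ and $x_1$ this gives
\begin{equation}\label{eq:area}
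\Phi_{N,0}\ge\Phi_{N,\eta},\qquad\int_\R\big(\Phi_{N,0}-\Phi_{N,\eta}\big)(x,x_1)\,dx=\pi\eta .
\end{equation}

\begin{theorem}\label{thm:main}
Let $B\subset\R^2$ be a Borel set of positive, possibly infinite, area. Then
\begin{equation}\label{eq:rate}
\lim_{N\to\infty}\frac1N\log Z_N(B)=-\essinf_B\Phi ,
\end{equation}
and there are numbers $\epsilon_N\to0$, not depending on $(x,x_1)$, such that
\begin{equation}\label{eq:coulomb}
Z_N(B)=\iint_B\exp\left\{-N\left(\frac{x^2}{2s^2}+\frac{x_1^2}{2s_1^2}-\int\log|z-x|\,d\mu_{eq}(z;x_1)+\epsilon_N\right)\right\}dx\,dx_1 .
\end{equation}
\end{theorem}

\begin{proof}
Put $m=\essinf_B\Phi$, which is finite by Lemma \ref{lem:potential}.

\emph{Upper bound.} Fix $\eta>0$. For large $N$ we have $\Phi_{N,\eta}\ge m-2\eta/b$ almost everywhere on $B$. Outside a large fixed disc this follows from $\Phi_{N,\eta}\ge Q/2-c_\eta$, and inside it from uniform convergence to $\Phi_\eta\ge\Phi-\sqrt2\eta/b$. By (\ref{eq:two}),
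\[
Z_N(B)\le\iint_Be^{-N\Phi_{N,\eta}}\,d\vx\le e^{-(N-1)(m-2\eta/b)}\iint_{\R^2}e^{c_\eta-Q/2}\,d\vx .
\]
Letting $N\to\infty$ and then $\eta\to0$ gives $\limsup N^{-1}\log Z_N(B)\le-m$.

\emph{Lower bound.} Fix $\delta>0$. Choose $r>0$ and a Borel set $D\subset B\cap[-r,r]^2$ of area $|D|>0$ on which $\Phi\le m+\delta$. For any $\eta>0$, we use (\ref{eq:two}), Jensen's inequality on $D$, and then (\ref{eq:area}):
\[
\frac1N\log\frac{Z_N(B)}{|D|}\ \ge\ -\frac1{|D|}\iint_D\Phi_{N,0}\,d\vx\ \ge\ -\frac1{|D|}\iint_D\Phi_{N,\eta}\,d\vx-\frac{2\pi r\eta}{|D|}.
\]
On $D$ the functions $\Phi_{N,\eta}$ converge uniformly to $\Phi_\eta\le\Phi\le m+\delta$. Letting $N\to\infty$, then $\eta\to0$ and finally $\delta\to0$ gives $\liminf N^{-1}\log Z_N(B)\ge-m$. This proves (\ref{eq:rate}).

The integral $J_N=\iint_Be^{-N\Phi}\,d\vx$ has the same exponential rate, since
\[
|D|\,e^{-N(m+\delta)}\le J_N\le e^{-(N-1)m}\iint_{\R^2}e^{-\Phi}\,d\vx .
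\]
Thus (\ref{eq:coulomb}) holds with $\epsilon_N=N^{-1}\log(J_N/Z_N(B))\to0$.
\end{proof}

Equation (\ref{eq:coulomb}) is Theorem 5.3 of \cite{bkmn}, with the additive $o(1)$ term of that statement equal to zero. The domain $B$ used there is the closure of its interior, so Lemma \ref{lem:potential} gives $\essinf_B\Phi=\min_B\Phi$. With $K=\lim N^{-1}\log K_N'$, (\ref{eq:rate}) then yields their complexity formula
\[
\Theta=\lim_{N\to\infty}\frac1N\log\big(K_N'Z_{N-2}(B)\big)=K-\min_B\Phi .
\]

\subsection{Determinant asymptotics at a prescribed shift}
The proof of the main theorem is complete. To recover also the asymptotics at a single point $\vx$, we need a pointwise substitute for (\ref{eq:area}). One follows from the Wegner estimate of \cite{apsss}, but a weaker bound is enough, and it takes only one integration by parts. The argument is a finite $N$ version of the way in which finite free Fisher information forces regularity of a spectral measure \cite{voiculescu,msy}.

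We use the Daleckii-Krein formula \cite[Theorem V.3.3]{bhatia}. It states that for $\phi\in C^1(\R)$ the map $X\mapsto\phi(X)$ on symmetric matrices is $C^1$, and that in an eigenbasis of $X$ its derivative multiplies the $(j,k)$ entry by
\[
\phi[\lambda_j,\lambda_k]=\frac{\phi(\lambda_j)-\phi(\lambda_k)}{\lambda_j-\lambda_k},
\]
read as $\phi'(\lambda_j)$ when the two eigenvalues coincide. The divergence of this map is therefore $\sum_{j\le k}\phi[\lambda_j,\lambda_k]$.

\begin{lemma}\label{lem:ibp}
Let $H=A+bM$, with $A$ deterministic real symmetric and $M\sim GOE^N$. For all $\eta>0$,
\[
\frac1N\,\E\log\frac{|\det(H-i\eta)|}{|\det H|}\le2\sqrt{\frac{\pi\eta}{b}} .
\]
\end{lemma}

\begin{proof}
Let $y>0$ and $\phi(\lambda)=\arctan(\lambda/y)$. Since $\phi$ is increasing and $\theta\ge\sin\theta$ for $\theta\ge0$,
\[
\phi[\lambda,\lambda']\ge\frac{\sin(\phi(\lambda)-\phi(\lambda'))}{\lambda-\lambda'}=\frac{y}{|\lambda-iy|\,|\lambda'-iy|},
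\]
and the resulting bound extends to $\lambda=\lambda'$ by continuity. Let $\lambda_j$ be the eigenvalues of $H$ and put $T(y)=N^{-1}\sum_j|\lambda_j-iy|^{-1}$. The map $X\mapsto\phi(X)$ and its derivative are bounded, so Gaussian integration by parts with the covariance (\ref{eq:goe}) gives
\[
\E\Tr\big(M\phi(H)\big)=\frac bN\,\E\sum_{j\le k}\phi[\lambda_j,\lambda_k]\ge\frac{bNy}{2}\,\E\, T(y)^2 .
\]
We have $\E\Tr M^2\le N$ and $|\phi|\le\pi/2$, so the left hand side is at most $\pi N/2$ by Cauchy-Schwarz. Hence $\E T(y)\le\sqrt{\pi/(by)}$. Since $\partial_y\log|\det(H-iy)|\le NT(y)$, integrating over $y\in(0,\eta)$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:pointwise}
Uniformly for $(x,x_1)$ in bounded sets,
\[
\E|\det(H_N(x_1)-x)|=\exp\left\{N\left(\int\log|z-x|\,d\mu_{eq}(z;x_1)+o(1)\right)\right\}.
\]
\end{theorem}

\begin{proof}
Fix $\eta>0$, apply Lemma \ref{lem:ibp} conditionally on $M_1$, and use (\ref{eq:two}). For large $N$,
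\[
\Phi_{N,\eta}\le Q-\frac1N\log\E|\det(H_N(x_1)-x)|\le\Phi_{N,0}\le\Phi_{N,\eta}+2\sqrt{\pi\eta/b}
\]
on all of $\R^2$. Let $N\to\infty$ and then $\eta\to0$, using Lemma \ref{lem:potential}.
\end{proof}

This is Lemma 5.1 of \cite{bkmn}, with the error in the additive and locally uniform form in which it is applied there.

\section{Conclusions and outlook}\label{sec:conclusions}
We have derived the Coulomb gas approximation for the interacting spin glass model from Lemma \ref{lem:det} and the identity (\ref{eq:area}). Neither depends on independence of the entries or on a lower bound for their variances. Apart from the fact that $\sigma\to0$, the GOE structure entered Theorem \ref{thm:main} only through the existence of the limiting measure and the regularity of its potential. The same argument should therefore be useful for models of other architectures, including those whose Hessians have correlated or vanishing blocks.

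We have not considered the count with prescribed Hessian indices, which \cite{bkmn} discuss after their theorem and which also involves large deviations of extreme eigenvalues. It would be interesting to treat it by equally elementary means, and to find the best constant in Lemma \ref{lem:det}.

\end{document}
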